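# Lower Bounds on the Number of Mixed Policies for Controlled Markov Chains with a Constraint

Claude

*Autonomous unpublished manuscript*

A time-average reward is to be maximized under a limit on a time-average cost. The state space is finite, the action space is compact, the one-step reward and cost are continuous and bounded by one, and one state is accessible under every stationary policy. Beutler and Ross showed that, if the limit can be met strictly, it is optimal to toss a biased coin at each epoch between two solutions of a Lagrangian dynamic programming equation. We ask how many pairs of policies must be kept so that every feasible limit can be served, to within a small ε in both reward and cost, by selecting a pair and a bias. For a coin tossed only once, O(ε^{-1/2}) pairs are known to suffice. For the coin tossed at each epoch, the worst case over models with mean return times at most T ≥ 8 is shown to have exact order min{1/ε, Tε^{-1/2} log(1/ε)}. If arbitrary non-randomized stationary policies may be paired, the worst case over models with N+1 states has exact order min{1/ε, Nε^{-1/2}}.

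## I. INTRODUCTION

In controlled queues and communication systems, the limit placed on a resource is often reset during operation. It is then convenient to compute a few deterministic rules in advance, and to respond to a new limit by adjusting a single number.

The theory of constrained Markov control suggests how to do this. Beutler and Ross [4] proved that one constraint calls for only two deterministic rules, with a coin deciding between them at every epoch. Extensions appear in [1, 14, 16], and the tuning of the coin is studied in [13]. However, the two rules must solve the dynamic programming equation (DPE) for the *same* multiplier. Footnote 5 of [4] warns that the performance of a mixture is not the average of the performances, and that two optimal rules may have a suboptimal mixture.

The price of this nonlinearity does not appear to have been determined. If the coin is tossed only once, the problem is to approximate a convex curve by a polygon, and O(ε^{-1/2}) sides suffice [15]. In finite models the exact trade-off curve can be followed by randomizing at one state at a time [10, 12], but this takes one pair for each edge. Mixtures drawn at every epoch have been estimated in terms of the mixing weight [9] and of the overlap of occupation measures [2], and optimizing their weights is NP-hard [2]. None of these results says how many pairs are needed for a given accuracy.

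In this work we find that number up to constant factors. The rest of this section states the problem, and Section II collects preliminary facts. Section III bounds the loss from mixing DPE solutions for different multipliers. Section IV gives an example showing that the resulting count is exact, including its logarithm. Section V treats policies that need not solve the DPE.

The state space is $\mathbf S=\{0,\dots,N\}$ and the action space is compact metric. The law of motion $P_{xy}(a)$, reward $C(x,a)$ and cost $D(x,a)$ are continuous in $a$, with $|C|,|D|\le1$. For a causal policy $\mathbf u$ and initial state $x$, let $R_x(\mathbf u)$ be the lower limit of the expected average reward, and $K_x(\mathbf u)$ the upper limit of the expected average cost.

A *simple* policy is a map from states to actions. A *mixture* $(1-q)\mathbf g+q\mathbf g'$ of simple policies follows $\mathbf g'$ with probability $q$ and $\mathbf g$ otherwise, independently at each epoch. A simple policy is *Lagrangian* if it attains, at every state, the maximum in the DPE for $C-\lambda D$ with some $\lambda\in[0,\infty]$. Here $\lambda=\infty$ stands for the reward $-D$. As in [4], we assume throughout

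**HYPOTHESIS 1.1.** *Under each simple policy, state 0 can be reached from every state.*

Let $\tau=\min\{t\ge1:X_t=0\}$. An integer $T$ is a *return bound* if $E_x\tau\le T$ for all states and all simple policies.

A level $\alpha$ is *feasible* if some $K_x(\mathbf u)\le\alpha$. We then write $V(\alpha)$ for the supremum of the corresponding $R_x(\mathbf u)$. A policy is *ε-optimal at* $\alpha$ if its cost is at most $\alpha+\varepsilon$ and its reward at least $V(\alpha)-\varepsilon$. A set of pairs of simple policies is *ε-complete* if, at every feasible level, some mixture of one of its pairs is ε-optimal.

*Question 1.2.* What is the least number $M_L(T,\varepsilon)$ such that every model with return bound $T$ has an ε-complete set of that many Lagrangian pairs?

*Question 1.3.* What is the corresponding number $M_S(N,\varepsilon)$ for arbitrary simple pairs and models with at most $N+1$ states?

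*Question 1.4.* Can fewer policies be kept if more than two are mixed at a time?

For all $\varepsilon$ below an absolute constant, we shall prove

$$M_L(T,\varepsilon)\asymp\min\Big\{\frac1\varepsilon,\ \frac{T\log(1/\varepsilon)}{\sqrt\varepsilon}\Big\}\qquad(T\ge8),\tag{1.1}$$

$$M_S(N,\varepsilon)\asymp\min\Big\{\frac1\varepsilon,\ \frac N{\sqrt\varepsilon}\Big\}\qquad(N\ge1).\tag{1.2}$$

When $N$ and $T$ are unrestricted, Theorem 5.4 answers Question 1.4 in the negative: order $1/\varepsilon$ policies may still be needed. All implied constants, and all constants $c>0$, are absolute. The lower bounds hold a fortiori if the constraint must be met exactly.

## II. PRELIMINARIES

We use the following facts from [4].

(a) Each stationary policy $\mathbf f$ has a unique invariant distribution, continuous in $\mathbf f$. Hence $R(\mathbf f)$ and $K(\mathbf f)$ are continuous and independent of the initial state. Mean hitting times of 0 are bounded uniformly in $\mathbf f$ (Lemmas 2.3, 2.4 and Theorem 2.5 there).

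(b) For each continuous one-step reward the DPE has a solution. Its constant is the optimal average over causal policies, and its vector $h$ is unique once $h(0)=0$ (Theorem 2.1 and Lemma 2.6 there).

(c) If $\alpha$ exceeds the least feasible level, some mixture of two Lagrangian policies is optimal at $\alpha$ (Theorem 4.4 there and its proof). If the constraint is inactive, one takes an optimal simple policy and redefines it off its recurrent class so that it solves the DPE.

Applying (c) at levels spaced $\varepsilon$ apart gives

$$M_L,\ M_S=O(1/\varepsilon).\tag{2.1}$$

A return bound is also valid for mixtures, because in a finite model the greatest mean hitting time is attained by a simple policy [5].

It is convenient to use the coordinates

$$U=(C+D)/2,\qquad W=(C-D)/2,\qquad B^\xi=W+\xi U,$$

and to denote their time averages by $U(\mathbf f)$, $W(\mathbf f)$, $B^\xi(\mathbf f)$. The multipliers $\lambda=(1-\xi)/(1+\xi)\in[0,\infty]$ correspond to $\xi\in[-1,1]$. For any real $\xi$, let $J(\xi),h^\xi$ solve the DPE for $B^\xi$, with $h^\xi(0)=0$. The function $J$ is convex and 1-Lipschitz, so $\mu=J''$ is a measure of mass at most 2. The *regret* of $\mathbf f$ is

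$$\rho(\mathbf f,\xi)=J(\xi)-B^\xi(\mathbf f).$$

**LEMMA 2.1.** *Let $\mathbf g_0,\dots,\mathbf g_M$ be simple, with $\mathbf g_0$ Lagrangian for $\xi=-1$ and $\mathbf g_M$ Lagrangian for $\xi=1$. Suppose each mixture of two consecutive policies has regret at most $\varepsilon$ for some $\xi\in[-1,1]$. Then the consecutive pairs are ε-complete.*

*Proof.* Fix a feasible $\alpha$. Along the path of mixtures, $y=R-V(\alpha)$ and $z=\alpha-K$ vary continuously. We have $z\ge0$ at the start and $y\ge0$ at the end. If $y\ge z$ at the start, or $z\ge y$ at the end, that endpoint is optimal. Otherwise $y=z$ somewhere. There, (b) gives $\frac{1+\xi}2y+\frac{1-\xi}2z\ge-\rho\ge-\varepsilon$, so $y=z\ge-\varepsilon$. ∎

**LEMMA 2.2.** *The interval $[-1,1]$ can be divided into $O(\varepsilon^{-1/2})$ intervals $I$ with $|I|\,\mu(3I)\le\varepsilon$, where $3I$ is the concentric closed interval of triple length.*

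*Proof.* Bisect repeatedly any interval that violates the inequality. The triples of intervals of equal length have bounded overlap. Hence $O(\min\{2^k,2^{-k}/\varepsilon\})$ intervals of length $2^{-k}$ are bisected. Now sum over $k$. ∎

Lagrangian policies for the endpoints of such an $I$ have regret at most $\varepsilon$ throughout $I$. The same is then true of a single initial toss between them. The proof of Lemma 2.1 thus recovers the classical count $O(\varepsilon^{-1/2})$ for a coin tossed once.

The lower bounds start from the following observation.

**LEMMA 2.3.** *Let a causal policy have averages $(U^*,W^*)$ with $W^*+\xi U^*\ge J(\xi)-\eta$ and $|\xi|\le\frac12$. If $\mathbf f$ is ε-optimal at the level $U^*-W^*$, then*

$$\tfrac12|U(\mathbf f)-U^*|+\rho(\mathbf f,\xi)\le\varepsilon+\eta.$$

*Proof.* The two inequalities defining ε-optimality give $W(\mathbf f)-W^*\ge|U(\mathbf f)-U^*|-\varepsilon$. Add $\xi(U(\mathbf f)-U^*)$ to both sides. ∎

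Our examples are specified by one-step points $(U,W)$ bounded by an absolute constant. Normalizing them changes $\varepsilon$ by a constant factor. Finite action sets that depend on the state are made equal by repeating actions. We shall often use the point

$$z(k)=(k,-k^2/2),\qquad\text{for which}\quad B^\xi=\xi^2/2-(k-\xi)^2/2.\tag{2.2}$$

For instance, take one state with actions $k\in[-1,1]$ paying $z(k)$. By Lemma 2.3, a pair serves the level of $z(s)$, $|s|\le\frac12$, only if one of its actions is within $O(\sqrt\varepsilon)$ of $s$. Therefore

$$M_S\ge c\,\varepsilon^{-1/2}.\tag{2.3}$$

## III. MIXTURES OF LAGRANGIAN POLICIES

We now bound the regret of a mixture by the curvature of $J$ on an enlarged interval. No smoothness is assumed.

**THEOREM 3.1.** *Let $T$ be a return bound, and let $\mathbf g_0,\mathbf g_1$ be Lagrangian for $\xi_0<\xi_1=\xi_0+\delta$. Let $H\ge T+1$ be an integer with $r=2H\delta\le2$. Then every mixture $\mathbf f$ of the two satisfies*

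$$\rho(\mathbf f,\xi_0)+\rho(\mathbf f,\xi_1)\le2r\,\mu([\xi_0-r,\xi_1+r])+48\,T\,2^{-\lfloor H/(2T)\rfloor}.\tag{3.1}$$

*Proof.* Call the left side $\Sigma$. Define the slack in the DPE by

$$Z^\xi(x,a)=J(\xi)+h^\xi(x)-B^\xi(x,a)-\sum_yP_{xy}(a)h^\xi(y)\ge0.$$

Its time average under $\mathbf f$ is $\rho(\mathbf f,\xi)$. Summing it until $\tau$ shows that $h^\xi(x)$ is the maximum over simple policies of $E_x\sum_{t<\tau}(B^\xi-J(\xi))$. Since $E_x\tau\le T$, the function $h^\xi(x)+TJ(\xi)$ is convex in $\xi$. So are

$$\varphi_x(\xi)=h^\xi(x)+(T+1)J(\xi)\quad\text{and}\quad Q_{x,a}(\xi)=\varphi_x(\xi)-Z^\xi(x,a).$$

For any function $F$, put

$$\Delta F=F(\xi_1+r)-F(\xi_1)-F(\xi_0)+F(\xi_0-r).$$

For $a=\mathbf g_0(x)$ we have $Q_{x,a}\le\varphi_x$, with equality at $\xi_0$. Convexity gives

$$Q_{x,a}(\xi_1)\ge\varphi_x(\xi_0)+\tfrac\delta r[\varphi_x(\xi_0)-\varphi_x(\xi_0-r)],$$

$$\varphi_x(\xi_1)\le\varphi_x(\xi_0)+\tfrac\delta r[\varphi_x(\xi_1+r)-\varphi_x(\xi_1)].$$

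Hence $Z^{\xi_1}(x,\mathbf g_0(x))\le\Delta\varphi_x/(2H)$. The same bound holds for $Z^{\xi_0}(x,\mathbf g_1(x))$. Averaging over a cycle under $\mathbf f$, with $\ell=E_0\tau$, we obtain

$$2H\,\Sigma\le\frac1\ell\sum_{t\ge0}\Delta\Phi_t,\qquad\Phi_t(\xi)=E_0[\varphi_{X_t}(\xi);\,t<\tau].\tag{3.2}$$

Next we compare $\Phi_t$ with a multiple of $J$. Since $h^\xi(0)=0$,

$$E_0[h^\xi(X_t);t<\tau]=E_0h^\xi(X_{t\wedge\tau})=E_0\sum_{s<t\wedge\tau}(J(\xi)-B^\xi-Z^\xi).$$

Thus $\Phi_t$ differs by an affine function from $c_tJ-\Psi_t$, where

$$c_t=(T+1)P_0(\tau>t)+E_0(t\wedge\tau),\qquad0\le\Psi_t(\xi)\le\ell\rho(\mathbf f,\xi).$$

It follows that $\Delta\Phi_t\le c_t\Delta J+\ell\Sigma$. Moreover, $\sum_{t<H}c_t\le2H\ell$.

For the terms $t\ge H$, note that $|\varphi_x|\le12T$ on $[-3,3]$. Markov's inequality, applied to stretches of $2T$ epochs, gives

$$\sum_{t\ge H}P_0(\tau>t)\le T\,P_0(\tau>H)\le T\,2^{-\lfloor H/(2T)\rfloor}.$$

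Substitution in (3.2) yields

$$2H\Sigma\le2H\Delta J+H\Sigma+48T^22^{-\lfloor H/(2T)\rfloor}.$$

Since $\Delta J\le r\mu([\xi_0-r,\xi_1+r])$, (3.1) follows. ∎

**COROLLARY 3.2.** *The upper bound in (1.1) holds.*

*Proof.* By (2.1) we may assume $T\le\varepsilon^{-1/2}$. Take $H=2T\lceil\log_2(48T/\varepsilon)\rceil=O(T\log(1/\varepsilon))$. Divide each interval $I$ of Lemma 2.2 into $2H$ equal parts, and choose a Lagrangian policy at each division point. Then $r=|I|$, and the right side of (3.1) is at most $3\varepsilon$. Apply Lemma 2.1 and rescale $\varepsilon$. ∎

## IV. THE LOWER BOUND FOR LAGRANGIAN POLICIES

In the following model, a controller that wavers between two nearby multipliers is left with increasingly poor final choices. The distances to these choices grow linearly in time, so the loss grows quadratically. The displacements cancel in the mean for every bias. This prevents the coin from using them to reach other levels.

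Let $T\ge8$, $L=\lfloor(T-2)/3\rfloor$ and $n=\lceil100/\varepsilon\rceil$. The *grid* is $\mathbb Z/n$, and a *bid* is a grid point in $[-1,1]$. A *branch* with parameters $H,\beta$ and $p=\beta^H$ has three stages.

1. The controller makes a bid $b_0$ and receives $z(b_0)$ for $L+1$ epochs.
2. In rounds $t=1,\dots,H$, of one epoch each, it bids $b_t$ and receives $z(b_t)$. After each round the chain returns to 0 with probability $1-\beta$.
3. If it survives, it chooses $k$ from a *menu* with fees $e(k)$. It receives $p^{-1}[z(k)-z(b_0)-(0,e(k))]$ for $L$ epochs and returns to 0.

State 0 pays nothing and leads with equal probabilities to two branches. The *short* branch has $H=L$ and $\beta=1$. The *long* branch has $H=H^*=\lfloor\frac L8\log\frac1\varepsilon\rfloor$ and $\beta=1-1/L$. Its survival probability $p^*$ is at least $\varepsilon^{1/4}$, because $\beta^L\ge\frac14$. The state records the history since the last visit to 0. The model is finite, and $3L+2\le T$ is a return bound.

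The menu starts as all grid points within $4p$ of $b_0$, free of charge. It is *split* at the first round with $18/n\le|b_t-b_0|\le2p$. Let $a<a'$ be these two bids. Let $d$ be $(a'-a)/3$ rounded down to the grid, and put $u=a+d$, $v=a'-d$.

From then on, entries $k\le l$ carry a fee $e_l$, entries $k\ge r$ carry a fee $e_r$, and the others are withdrawn. Initially $l=a$, $r=a'$ and both fees vanish. The *balance point*

$$\omega=\frac{l+r}2+\frac{e_r-e_l}{r-l}$$

is the $\xi$ at which $e_l+(l-\xi)^2/2=e_r+(r-\xi)^2/2$.

Call a bid *low* if it is below $u$, and *high* if it is above $v$. Group the rounds after the split into blocks of three. The menu changes by these rules.

(i) At the split, and in the first round of each block, a high bid raises $e_l$ until $\omega=u$. A low bid raises $e_r$ until $\omega=v$.

(ii) In the third round of a block, the pattern high, low, low increases $r$ by $d$. The pattern low, high, high decreases $l$ by $d$. Let $j_r,j_l$ count these shifts, and put $j=j_l+j_r$.

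(iii) If $jd\ge p$ or $\min(e_l,e_r)\ge p^2$ at the start of a block, the menu is frozen for the rest of the cycle.

A shift of $r$ moves $\omega$ to the right of $u$ by

$$\frac{(r+d-u)^2-(r-u)^2}{2(r+d-l)}\le d\le v-u,$$

and a shift of $l$ acts symmetrically. Thus $\omega$ stays in $[u,v]$, and (i) can always be carried out.

By (iii), $r-l<4p$, so $l$ and $r$ are on the menu. Also $|e_l-e_r|\le(r-l)^2/2<8p^2$, so the fees stay below $17p^2$. The payments of stage 3 are therefore bounded by an absolute constant.

**LEMMA 4.1.** *A Lagrangian policy for $\xi$ always bids a grid point nearest to $\xi$, and finally chooses a $k$ minimizing $e(k)+(k-\xi)^2/2$.*

*Proof.* The remaining duration of a cycle does not depend on the actions. The DPE therefore amounts to backward induction on the expected total of $B^\xi$ until the cycle ends. By (2.2), this proves the claim about $k$.

Let $G$ be the minimum of $e(k)+(k-\xi)^2/2$ over the current menu. No bid in stage 2 can decrease $G$. A bid nearest to $\xi$ leaves it unchanged. Indeed, at the split that bid stays on the menu free of charge. Afterwards, a low nearest bid implies $\xi<u\le\omega$. The minimum is then attained on the left side, while only the right side is altered. High bids are symmetric.

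By induction, the optimal continuation value in stage 2 depends on the bids after $b_0$ only through a negative multiple of $G$. The immediate payment strictly favors the nearest bids, so these are the only maximizers.

Finally, the net expected weight of $z(b_0)$ in its branch is $(L+1)-L=1$. A nearest $b_0$ also gives the least possible $G$. This settles stage 1. ∎

Imagine that the bids and the choice $k$ are generated even when the cycle has been cut short. The averages $(U,W)$ of a stationary policy are then $\sigma$ times a fixed convex combination of the points $Ez(b_t)$ and $E[z(k)-(0,e(k))]$ of the two branches. Here $\sigma\in[\frac12,1]$ is a constant, and each of the two terms containing $k$ has weight at least $\frac15$.

Let $\mathbf f=(1-q)\mathbf g+q\mathbf g'$, where $\mathbf g,\mathbf g'$ are Lagrangian for $\xi\le\xi'$. Put

$$\bar\xi=(1-q)\xi+q\xi',\qquad\gamma=\xi'-\xi,\qquad\bar q=\min(q,1-q).$$

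**LEMMA 4.2.** $U(\mathbf f)=\sigma\bar\xi+O(1/n)$.

*Proof.* Each bid has mean $\bar\xi+O(1/n)$, so it suffices to treat $k$ in each branch. Bids of the same policy differ by at most $1/n$. At a split, therefore, $a$ comes from $\mathbf g$ and $a'$ from $\mathbf g'$. All later bids of $\mathbf g$ are low, and all later bids of $\mathbf g'$ are high.

If $\gamma>2p+1/n$, no split occurs. Up to $O(1/n)$, $k-b_0$ is then the difference of two independent draws from $\{\xi,\xi'\}$, truncated to $[-4p,4p]$. This has mean zero.

Suppose $\gamma\le2p+1/n$. Without a split, $k$ is a grid point nearest to the parameter of the policy choosing it. After a split, $\mathbf g$ chooses within $1/n$ of $l=a-j_ld$, and $\mathbf g'$ within $1/n$ of $r=a'+j_rd$. Hence

$$Ek=\bar\xi+E\big[d\,(qj_r-(1-q)j_l)\big]+O(1/n),$$

where the bracket is zero if there is no split. Each complete block before freezing increases $j_r$ with probability $q(1-q)^2$, and $j_l$ with probability $(1-q)q^2$. Its conditional mean contribution to the bracket is therefore zero. ∎

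**LEMMA 4.3.** *If $E[e(k)+(k-\bar\xi)^2]=O(\varepsilon)$ in both branches, then $\bar q\gamma=O(\varepsilon+\sqrt\varepsilon/H^*)$.*

*Proof.* We may assume $\gamma\ge\varepsilon\ge100/n$. Any split then has $\gamma/5\le d\le\gamma$.

First let $\gamma\le p^*$, and consider the long branch. We claim that after a split

$$e(k)+(k-\bar\xi)^2\ge(jd)^2/16.\tag{4.1}$$

By symmetry, suppose $k\le l$. Since $\bar\xi\ge a-1/(2n)$, we have $(k-\bar\xi)^2\ge(j_ld)^2/4$.

If $j_r>j_l$, consider the first round of the last block that shifted $r$. That round made $\omega=u$, at a time when $r-u\ge(j_r+1)d$ and $u-l\le(j_l+1)d$. Hence $e_l\ge d^2(j_r^2-j_l^2)/2$. In either case the left side of (4.1) is at least $d^2\max(j_l,j_r)^2/4$, which proves the claim.

Let $Y$ count the complete blocks showing one of the two patterns. Either $j=Y$ or the menu was frozen. Thus the left side of (4.1) is at least $\min(Yd,p^*)^2/16$.

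A split occurs as soon as the coin differs from the toss that chose $b_0$. This happens within $\lfloor H^*/2\rfloor$ rounds with probability at least $c\min(1,\bar qH^*)$. Given that event, $Y$ dominates a binomial variable with parameters $\lfloor H^*/6\rfloor$ and $q(1-q)$. By the Paley–Zygmund inequality, $Y\ge c\max(1,\bar qH^*)$ with conditional probability at least $c\min(1,\bar qH^*)$. Consequently

$$E[e(k)+(k-\bar\xi)^2]\ge c\min(\bar qH^*\gamma,\ p^*)^2.$$

As $(p^*)^2\ge\sqrt\varepsilon$ and $\varepsilon$ is small, we conclude that $\bar qH^*\gamma=O(\sqrt\varepsilon)$.

Now let $\gamma>p^*$, and consider the short branch. With probability at least $c\min(1,\bar qL)$, the likelier policy chooses both $b_0$ and $k$, and the other policy causes a split. Rule (i) then puts a fee of at least $d^2$ on the side from which $k$ is chosen. So $\min(1,\bar qL)\gamma^2=O(\varepsilon)$. Since $\gamma>\varepsilon^{1/4}$, this gives $\bar q\gamma=O(\varepsilon^{3/4}/L)=O(\sqrt\varepsilon/H^*)$. ∎

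**THEOREM 4.4.** *For $T\ge8$ and small $\varepsilon$, every ε-complete set of Lagrangian pairs in this model involves at least*

$$c\min\{1/\varepsilon,\ T\varepsilon^{-1/2}\log(1/\varepsilon)\}$$

*distinct policies. In particular, (1.1) holds.*

*Proof.* Fix one parameter $\xi$ for each policy involved. For a grid point $s\in[-\frac12,\frac12]$, the Lagrangian policy for $s$ has averages $\sigma z(s)$. Let $\mathbf f$ be a mixture from the set that is ε-optimal at the corresponding level.

Lemmas 2.3 and 4.2 give $\bar\xi=s+O(\varepsilon)$ and $\rho(\mathbf f,s)\le\varepsilon$. By (2.2), the latter implies $E[e(k)+(k-s)^2/2]=O(\varepsilon)$ in both branches. Hence Lemma 4.3 applies, and $s$ lies within $O(\varepsilon+\sqrt\varepsilon/H^*)$ of $\xi$ or $\xi'$. Intervals of this radius about the parameters must cover all such $s$, and the count follows. ∎

The model detects which two multipliers are being mixed. The bound therefore holds however the multipliers are chosen and however ties in the DPE are broken.

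## V. OTHER SIMPLE POLICIES

Policies that do not solve the DPE can serve as intermediaries. The next lemma is a form of a familiar argument; compare the short paths of [6] and the maximum of value functions in [3].

**LEMMA 5.1.** *For any $\xi$, two simple policies $\mathbf g,\mathbf g'$ can be joined by a chain of $N+1$ pairs, all of whose mixtures satisfy $B^\xi(\mathbf f)\ge\min\{B^\xi(\mathbf g),B^\xi(\mathbf g')\}$.*

*Proof.* Let $h,h'$ solve the Poisson equations of $\mathbf g,\mathbf g'$ for $B^\xi$. Change from $\mathbf g$ to $\mathbf g'$ one state at a time, in decreasing order of $h'-h$. While state $y$ is being changed, put $\varphi=\max\{h+h'(y)-h(y),\,h'\}$. At each state, every action in use belongs to a policy whose term attains this maximum. Hence

$$B^\xi(x,a)+\sum_{x'}P_{xx'}(a)\varphi(x')\ge\varphi(x)+\min\{B^\xi(\mathbf g),B^\xi(\mathbf g')\}.$$

Now average with respect to the invariant distribution. ∎

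Apply this to Lagrangian policies for the endpoints of each interval in Lemma 2.2. With Lemma 2.1 and (2.1), we obtain

**COROLLARY 5.2.** *The upper bound in (1.2) holds.*

The lower bounds use *networks*. A network pays nothing while it carries the chain from 0 to a *terminal* state. Each terminal pays a point $(U,W)$ per epoch, and returns to 0 with a fixed small probability. We take this probability so small that, for every stationary policy, $R$ and $K$ are within $\varepsilon/3$ of their expected one-step values at the terminal reached. One terminal, called *failure*, pays $(0,-1)$.

A *switch* has positions $1,\dots,\ell$, assigned cyclically to classes $1,\dots,Q$. It is entered at position $x$ with probability $t_x-t_{x-1}$, where $0=t_0<\dots<t_\ell=1$. We put $t_x=0$ for $x<0$. Positions $0$ and $\ell+1$ are its left and right exits.

The action *right* moves one position to the right. The action *left*, at a position of class $i$, moves one position to the left with probability $\Lambda^{-2i}$, and otherwise waits. Each move is diverted to failure with probability $\zeta$. Here $\zeta$ is $\varepsilon/3$ divided by the number of positions in the network, and $\Lambda=m/(\zeta\varepsilon)$ for a given $m\ge2$. A policy that uses one direction throughout each switch fails with probability at most $\varepsilon/3$.

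A mixture that keeps the chain moving back and forth will instead tend to fail. A related obstruction, the reversal of a path without creating loops, occurs in [11].

Call a mixing weight *heavy* for class $i$ if it is at least $\Lambda^{1-2i}$, *light* if it is at most $\Lambda^{-1-2i}$, and *critical* otherwise. A weight is critical for at most one class.

**LEMMA 5.3.** *Mix at most $m$ simple policies with fixed weights, none of them critical for class $i$. Let $x$ be the first position of class $i$ at which some heavy policy chooses right, or $\ell+1$ if there is none. Let $\theta$ and $\kappa$ be the probabilities that a passage through the switch ends at the left exit and in failure. Then*

$$t_{x-Q}-\varepsilon-\kappa\le\theta\le t_{x-1}+\varepsilon.$$

*Proof.* A move from $x$ goes left with probability at most $1/\Lambda$. A move from an earlier position of class $i$ goes right with probability at most $m/\Lambda$. The mean number of moves is at most $1/\zeta$, so with probability at least $1-\varepsilon$ no such move occurs. In that event, an entry at or beyond $x$ cannot exit on the left, and an entry at or before $x-Q$ cannot exit on the right. ∎

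**THEOREM 5.4.** *For $m\ge2$ and small $\varepsilon$, there is a model with two actions and $O(m/\varepsilon)$ states with the following properties.*

(i) *One initial toss between two fixed simple policies, with a suitable bias, is ε-optimal at any feasible level.*

(ii) *If a set of simple policies supplies, at every feasible level, an ε-optimal mixture of at most $m$ of its members, then it has at least $c/\varepsilon$ members.*

*Proof.* Use one switch with $Q=2m$, $\ell=\lceil Q/\varepsilon\rceil$ and $t_x=x/\ell$. Its left and right exits are terminals paying $(0,0)$ and $(1,0)$. Since $C\le D$ and $D\ge0$, feasible levels are non-negative and $V(\alpha)\le s=\min(\alpha,1)$. Choose "always right" with probability $s$ and "always left" otherwise. This proves (i).

For $s\in[0,1]$, apply Lemma 2.3 to this initial toss, with $\xi=0$. An ε-optimal mixture at its level has $\kappa=O(\varepsilon)$ and $\theta=1-s+O(\varepsilon)$. For any class without critical weights, Lemma 5.3 gives $x/\ell=1-s+O(\varepsilon)$.

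Choose $c/\varepsilon$ values of $s$, spaced widely enough that their positions $x$ must differ. For each value, at least half the classes have no critical weight. Hence one class $i$ has this property for at least half the values. But each resulting $x\le\ell$ is the first position of class $i$ at which one particular member of the set chooses right. Distinct positions require distinct members. ∎

Taking $m=\lceil1/\varepsilon\rceil$ covers mixtures of any number of policies, and so answers Question 1.4.

A single switch with $N$ positions forces only about $N$ pairs. To force $N\varepsilon^{-1/2}$, we make the same switches reverse many times as the level varies. The halving recursion used for this is related to the constructions in [7, 8].

**THEOREM 5.5.** *The lower bound in (1.2) holds.*

*Proof.* By (2.3) we may assume that $N$ exceeds a large constant. Let $n$ be a power of 2 with $c_1/4\le n^2\varepsilon\le c_1$, where $c_1\le1$ is a small constant. Take an integer $\nu$ with $8\le2^\nu\le n/4$. Put $w_j=2^j/n$, $\sigma_\nu=1$ and $1/\sigma_j=1/\sigma_{j+1}+w_j^2/8$. Then $\sigma_0>\frac12$.

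*The network.* There are nodes $F_j,G_j$ for $0\le j\le\nu$, and state 0 leads to $F_0$. The nodes $F_\nu,G_\nu$ are terminals. They offer the points $z(k)$, $|k|\le1$, with $k\in w_\nu\mathbb Z$ and $k\in w_\nu(\mathbb Z+\frac12)$ respectively.

For $j<\nu$, with probability $\sigma_jw_j^2/8=1-\sigma_j/\sigma_{j+1}$, node $F_j$ leads to a terminal paying $(0,0)$, and $G_j$ to one paying $(0,1)$. Otherwise $G_j$ leads to $F_{j+1}$ or $G_{j+1}$ with equal probabilities, while $F_j$ enters a switch with left exit $F_{j+1}$ and right exit $G_{j+1}$.

This switch has $Q=m=2$. Its partition is chosen so that

$$t_x-t_{x-1}\le2^{j/2-\nu}\big(\min(t,1-t)+4^{-j}\big)\quad\text{for all }t\in[t_{x-1},t_x].\tag{5.1}$$

To achieve this, let $t_x+4^{-j}$ grow geometrically until $t_x$ reaches $\frac12$, and reflect. This takes $O((j+1)2^{\nu-j/2})$ positions. The network thus has $O(2^\nu)$ states, and we may take $2^\nu\asymp\min(N,n)$.

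*Its values.* For $|\xi|\le1$ define

$$\phi_j=\tfrac12\xi^2-\tfrac12\operatorname{dist}(\xi,w_j\mathbb Z)^2,\qquad\psi_j=\tfrac12\xi^2-\tfrac12d_j^2,\qquad d_j=\operatorname{dist}\big(\xi,w_j(\mathbb Z+\tfrac12)\big).$$

Direct calculation gives

$$\phi_j=\max(\phi_{j+1},\psi_{j+1}),\qquad\psi_j=\frac{\phi_{j+1}+\psi_{j+1}}2+\frac{w_j^2}8,\qquad|\phi_{j+1}-\psi_{j+1}|=w_jd_j.$$

Given a stationary policy, let $\kappa$ be its failure probability. Consider the *repaired* process, in which each failure is replaced by the right exit of its switch. Let $\theta_j$ and $\kappa_j$ be the probabilities of Lemma 5.3 for switch $j$. Let $p_j$ be the probability of being at $F_j$, given that depth $j$ is reached in the repaired process. Then

$$p_0=1,\qquad p_{j+1}-\tfrac12=p_j(\theta_j-\tfrac12).\tag{5.2}$$

By the recursions for $\phi_j,\psi_j$, the repaired process has expected terminal payment $\sigma_0(\phi_0-\mathcal E)$ for $B^\xi$, where

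$$\mathcal E=\sum_{j<\nu}p_j\chi_jw_jd_j+\tfrac12E\big[(k-\xi)^2-(\hat k-\xi)^2\big].\tag{5.3}$$

Here $\chi_j\in\{\theta_j,1-\theta_j\}$ is the probability of the exit with the smaller of the values $\phi_{j+1},\psi_{j+1}$. The expectation is conditional on reaching depth $\nu$; $k$ is the action used there, and $\hat k$ is an available action nearest to $\xi$.

For $0\le\xi\le\frac14$, every terminal except failure pays $B^\xi\ge-\frac34$. Hence

$$B^\xi(\mathbf f)\le\sigma_0(\phi_0-\mathcal E)-\kappa/4+O(\varepsilon).\tag{5.4}$$

For $k\in(\mathbb Z/n)\cap[0,\frac14]$, direct each switch wholly toward a best exit for $\xi=k$, and use nearest terminal actions. In the absence of failures, the resulting line $\xi\mapsto B^\xi$ lies below $\sigma_0\xi^2/2$ and touches it at $k$. This policy therefore has averages $\sigma_0z(k)+O(\varepsilon)$.

Now let $\xi\in[0,\frac14]$ be the midpoint of a cell of $\mathbb Z/n$, and let $s$ lie in that cell. An initial toss between the policies for the endpoints attains $U=\sigma_0s+O(\varepsilon)$ and $B^\xi=\sigma_0\phi_0+O(\varepsilon)$. Let $\mathbf f$ be a mixture of a pair that is ε-optimal at its level. Lemma 2.3 and (5.4) give

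$$U(\mathbf f)=\sigma_0s+O(\varepsilon),\qquad\mathcal E=O(\varepsilon),\qquad\kappa=O(\varepsilon).\tag{5.5}$$

Call the cell *regular* if

$$\operatorname{dist}(\xi,\tfrac12w_\nu\mathbb Z)\ge w_\nu/8\quad\text{and}\quad\sum_{1\le j<\nu}2^{j/2}/d_j\le C_1n.$$

Half the cells satisfy the first condition. For $j\ge1$, the mean of $1/d_j$ over the cells is $O(j/w_j)$. By Markov's inequality, a quarter of the cells are regular for a suitable constant $C_1$. We restrict $s$ to these cells, whose total length is at least $1/16$.

*The terminal actions.* The nearest actions $k_F,k_G$ at $F_\nu,G_\nu$ are the two multiples of $w_\nu/2$ adjacent to $\xi$. By regularity,

$$\tfrac12[(k-\xi)^2-(\hat k-\xi)^2]\ge|k-\hat k|\,w_\nu/8.$$

So (5.5) gives $E|k-\hat k|=O(\varepsilon/w_\nu)$, and

$$s=p_\nu k_F+(1-p_\nu)k_G+O(\varepsilon/w_\nu).\tag{5.6}$$

The point $s$ is at least $w_\nu/8$ from both $k_F$ and $k_G$. For small $c_1$ it follows that $p_\nu\in[\frac15,\frac45]$. A member of the pair with weight at least $\frac12$ must then use exactly $k_F$ and $k_G$. Otherwise $E|k-\hat k|\ge w_\nu/10$, which is impossible for small $c_1$.

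*The switches.* That member is heavy for both classes, so one class has no critical weight. For this class, let $\theta_j^*$ be the number $t_{x-1}$ of Lemma 5.3 for switch $j$. That lemma and (5.1) give

$$|\theta_j-\theta_j^*|\le2^{j/2-\nu}(\chi_j+4^{-j})+O(\varepsilon+\kappa_j).$$

We have $p_j\kappa_j\le2\kappa=O(\varepsilon)$. For $j\ge1$, (5.3) and (5.5) give $p_j\chi_jw_j=O(\varepsilon/d_j)$. For $j=0$ we use $\chi_0\le1$.

Define $p_j^*$ by (5.2), with $\theta_j^*$ in place of $\theta_j$. Then

$$|p_{j+1}-p^*_{j+1}|\le p_j|\theta_j-\theta_j^*|+\tfrac12|p_j-p_j^*|.$$

Summing, and using regularity and $\varepsilon\le n^{-2}$, we find

$$w_\nu|p_\nu-p_\nu^*|\le\sum_{j<\nu}w_{j+1}p_j|\theta_j-\theta_j^*|=O\big(2^{-\nu}(\varepsilon n+1/n)+\varepsilon\big)=O(2^{-\nu}/n).$$

*The count.* By (5.6), $s$ is within $O(2^{-\nu}/n)$ of $p_\nu^*k_F+(1-p_\nu^*)k_G$. This number is determined by the pair, the class, the set of heavy members, and the member of weight at least $\frac12$. It therefore takes at most 12 values for each pair. To cover a set of length $1/16$, one needs at least

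$$c\,n2^\nu\asymp\min\{N\varepsilon^{-1/2},\ 1/\varepsilon\}$$

pairs. ∎

*Remark 5.6.* Theorems 4.4 and 5.4 bound the number of distinct policies, whereas Theorem 5.5 bounds only the number of pairs. The networks also have large return times. We have not determined the exact dependence on $T$ when arbitrary simple policies may be paired; for that problem (1.1) supplies only an upper bound.
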